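\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rf}{\par\noindent\hangindent2.3em\hangafter 1 }

\begin{document}

\begin{center}
{\bf\Large Self-normalized confidence intervals in time series without approximate linearity}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: The self-normalized confidence region of Shao (2010) is computed from recursive estimates and has no smoothing parameter. Its justification requires the estimator to be a sample mean up to a negligible remainder. We show that, for a scalar parameter, the same interval with the same critical values remains asymptotically valid when the remainder is as large as the linear term, and even when there is no linear term. It suffices that the recursive estimates are jointly asymptotically normal and satisfy an inequality of Efron--Stein type. For root-$N$ functionals of the empirical distribution this inequality is automatic under independence, and it follows from a mild stability property under absolute regularity. In this class the Brownian limit is the unique least favourable case, at every confidence level. For approximately linear estimators of any dimension, we prove that Shao's uniform remainder condition is unnecessary for validity, and is necessary and sufficient for his pivotal limit. We also treat slower rates of convergence, and show that the interval withstands an arbitrarily large bias that is inversely proportional to the sample size.

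\section{Introduction}

An estimator computed from a stationary series $(X_t)$ can be asymptotically normal without being close to a sample mean. Suppose, for instance, that $X_t$ has density $g$ and that we want $\theta=\int g^2$. Counting close pairs among the first $t$ observations gives
\begin{equation}\label{eq:pairs}
\hat\theta_t=\frac1{t-1}\sum_{1\le i<j\le t}{\bf 1}(|X_i-X_j|\le 1/t).
\end{equation}
Under the conditions of Section~\ref{sub:pairs}, $\sqrt N(\hat\theta_N-\theta)\to_D N(0,\sigma^2+\theta)$, where $\sigma^2$ is the long-run variance of $2g(X_t)$. An influence function accounts only for $\sigma^2$, and the rest comes from the remainder. Similar effects arise with small bandwidths (Cattaneo, Crump and Jansson 2014) and with nearest-neighbour matching, where the bootstrap fails (Abadie and Imbens 2008).

Extending Kiefer, Vogelsang and Bunzel (2000) and Lobato (2001), Shao (2010) proposed a confidence region for $\theta\in\R^q$ that uses only the recursive estimates $\hat\theta_1,\dots,\hat\theta_N$. With
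\[
W_N=N^{-2}\sum_{t=1}^N t^2(\hat\theta_t-\hat\theta_N)(\hat\theta_t-\hat\theta_N)',\qquad
Q_N=N(\hat\theta_N-\theta)'W_N^{-1}(\hat\theta_N-\theta),
\]
the region is
\begin{equation}\label{eq:region}
\{\theta:Q_N\le U_{q,\alpha}\}.
\end{equation}
Here $U_{q,\alpha}$ is the upper $\alpha$ point of $U_q=B_q(1)'\{\int_0^1B_q^0(r)B_q^0(r)'dr\}^{-1}B_q(1)$, where $B_q$ is a standard Brownian motion in $\R^q$ and $B_q^0(r)=B_q(r)-rB_q(1)$. Write $\hat\theta_t-\theta=S_t/t+R_t$, where $S_t$ is the partial sum of the influence function. Theorem 2.1 of Shao (2010) states that $Q_N\to_D U_q$ under three conditions:
\begin{itemize}
\item[(L1)] $N^{-1/2}S_{\lfloor rN\rfloor}$ converges weakly in $D[0,1]$ to $\Delta B_q(r)$, with $\Delta$ nonsingular;
\item[(L2)] $R_N=o_p(N^{-1/2})$;
\item[(L3)] $N^{-2}\sum_{t=1}^N|tR_t|^2=o_p(1)$.
\end{itemize}

The method has since been developed in many directions; see Shao (2015) for a review, and Zhang and Shao (2026) and Kutta and Shao (2026) for functional parameters and sequential inference. Closest to our subject, Volgushev and Shao (2014) control the remainders of subsample estimates through compact differentiability. When the limit is not Brownian, the usual response has been to replace the critical values. Kim, Zhao and Shao (2015) derive a new limit for kernel regression. McElroy and Politis (2013) and Bai, Taqqu and Zhang (2016) obtain critical values for the mean by subsampling, which brings back a block length. Methods based on disjoint batches (Ibragimov and M\"uller 2010; Kuchibhotla, Balakrishnan and Wasserman 2024) need no linearity, but they abandon the full-sample estimate $\hat\theta_N$. We know of no earlier validity result for (\ref{eq:region}), with its tabulated critical values, when the remainder is not negligible.

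This paper gives such results. Theorem~\ref{th:main} shows, for $q=1$ and every level, that (L1)--(L3) can be replaced by joint asymptotic normality and one inequality for the limiting covariance. Corollary~\ref{co:main} removes that inequality from the assumptions for stable functionals of the empirical distribution of an absolutely regular series. Theorem~\ref{th:vector} settles the role of (L3) for every $q$. Theorems~\ref{th:rate} and \ref{th:bias} cover slower rates and large biases, and Proposition~\ref{pr:joint} shows that marginal normality would not be enough.

The guiding idea comes from Efron and Stein (1981), who showed that nonlinear terms bias the jackknife variance estimate upwards. Their result compares expectations. Since $W_N$ is inconsistent, a coverage statement requires a comparison of distributions, which we obtain from the Fredholm determinant of the limiting covariance.

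We write $B=B_1$ and $B^0=B_1^0$. The Euclidean norm is $|\cdot|$, and $\lceil a\rceil$ is the least integer that is at least $a$. Inequalities between symmetric matrices refer to the positive semidefinite order. We set $Q_N=\infty$ if $W_N$ is singular, and $C$ denotes a constant whose value may change.

Section~\ref{sec:method} contains the main results and Section~\ref{sec:ext} their extensions. Three examples are verified in Section~\ref{sec:ex}. Section~\ref{sec:con} lists what remains open, and the propositions are proved in the appendix.

\section{Methodology}\label{sec:method}

We begin with $q=1$. In the next two assumptions and in Theorem~\ref{th:main}, the law of the data, the parameter and the estimators may all depend on $N$.

\begin{assumption}\label{as:1}
There are constants $a_N>0$ such that the finite-dimensional distributions of $G_N(r)=a_N(\hat\theta_{\lceil rN\rceil}-\theta)$, $0<r\le1$, converge to those of a centred Gaussian process $G$ with continuous covariance function and $\var G(1)=1$.
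\end{assumption}

\begin{assumption}\label{as:2}
For $0<r<s\le1$,
\[
\var\{G(r)\mid G(u),\ s\le u\le 1\}\ \ge\ 1/r-1/s .
\]
\end{assumption}

Conditions (L1) and (L2) give Assumption~\ref{as:1} with $G(r)=B(r)/r$, and then Assumption~\ref{as:2} holds with equality. Thus Assumption~\ref{as:2} asks that a subsample estimate be at least as hard to predict from later estimates as a sample mean is. No influence function, tightness or remainder condition is involved.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1} and \ref{as:2}, for every $c>0$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}P(Q_N>c)\le P(U_1>c).
\end{equation}
Hence the interval (\ref{eq:region}) has asymptotic coverage at least $1-\alpha$ for every $\alpha\in(0,1)$. The inequality is strict for every $c$ unless $rG(r)$ is a standard Brownian motion.
\end{theorem}

\noindent Proof of Theorem~\ref{th:main}: Take a measurable version of $G$. Put $Z=G(1)$, $D(r)=r\{G(r)-G(1)\}$ and $V=\int_0^1D^2\in[0,\infty]$.

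{\it Step 1: passage to the limit.} Let $D_N(r)=N^{-1}\lceil rN\rceil\{G_N(r)-G_N(1)\}$, so that $Q_N=G_N(1)^2/\int_0^1D_N^2$. Fix $M<\infty$. For bounded continuous $\phi$ and integers $k\ge0$, Fubini's theorem and dominated convergence give
\[
\E\Big[\phi\{G_N(1)\}\Big\{\int_0^1\min(D_N^2,M)\Big\}^k\Big]\to
\E\Big[\phi(Z)\Big\{\int_0^1\min(D^2,M)\Big\}^k\Big];
\]
this device is used by Cremers and Kadelka (1986). The integrals lie in $[0,M]$, so $\{G_N(1),\int\min(D_N^2,M)\}\to_D\{Z,\int\min(D^2,M)\}$. Truncation decreases the denominator of $Q_N$. Applying the portmanteau theorem and then letting $M\uparrow\infty$, we get
\begin{equation}\label{eq:fatou}
\limsup_{N\to\infty}P(Q_N>c)\le P(Z^2\ge cV).
\end{equation}
This step uses neither the normality nor the centring of $G$.

{\it Step 2: removing the dependence on $Z$.} Write $D(r)=\mu(r)Z+\tilde D(r)$, where $\mu(r)=\cov\{D(r),Z\}$. Then $\tilde D$ is a centred Gaussian process independent of $Z$. Let $K$ be its covariance function and $\tilde V=\int_0^1\tilde D^2$. By the inequality of Anderson (1955), translating a centred Gaussian vector cannot increase the probability of a centred ball. Apply this in $L^2[\epsilon,1]$, conditionally on $Z$, and let $\epsilon\downarrow0$. The result is
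\begin{equation}\label{eq:anderson}
P(Z^2\ge cV)\le P(Z^2\ge c\tilde V).
\end{equation}

{\it Step 3: comparison of Laplace transforms.} Let $\kappa_j$ be the eigenvalues of the continuous kernel $K$ on $[\epsilon,1]$. Then $\E\exp(-\frac12\lambda^2\int_\epsilon^1\tilde D^2)=\prod_j(1+\lambda^2\kappa_j)^{-1/2}$. Expand the product in Fredholm's series, whose terms are nonnegative, and let $\epsilon\downarrow0$. This gives
\begin{equation}\label{eq:fredholm}
\E e^{-\lambda^2\tilde V/2}=\Big\{1+\sum_{k\ge1}\lambda^{2k}\int_{0<r_1<\dots<r_k<1}\det[K(r_i,r_j)]\,dr\Big\}^{-1/2},
\end{equation}
where the series may be infinite. A Gaussian covariance determinant is a product of successive conditional variances, a fact that also underlies the local nondeterminism of Berman (1973). With $r_{k+1}=1$, Assumption~\ref{as:2} yields
\begin{equation}\label{eq:minor}
\det[K(r_i,r_j)]=\prod_{i=1}^kr_i^2\var\{G(r_i)\mid G(r_{i+1}),\dots,G(r_{k+1})\}
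\ge\prod_{i=1}^kr_i\Big(1-\frac{r_i}{r_{i+1}}\Big).
\end{equation}
The right side is the same determinant for the covariance $K_0(r,s)=\min(r,s)-rs$ of $B^0$. So, with $V_0=\int_0^1(B^0)^2$,
\begin{equation}\label{eq:laplace}
\E e^{-\lambda^2\tilde V/2}\le\E e^{-\lambda^2V_0/2}=(\lambda/\sinh\lambda)^{1/2},\qquad\lambda>0.
\end{equation}
The normal tail is a mixture of exponentials (Craig 1991):
\begin{equation}\label{eq:craig}
P(Z^2\ge y)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{y}{2\sin^2\varphi}\Big)d\varphi,\qquad y\ge0.
\end{equation}
Since $\tilde V$ is independent of $Z$, and $V_0$ is independent of $B(1)$, (\ref{eq:laplace}) and (\ref{eq:craig}) give
\begin{equation}\label{eq:last}
P(Z^2\ge c\tilde V)\le P\{B(1)^2\ge cV_0\}=P(U_1>c).
\end{equation}
Together with (\ref{eq:fatou}) and (\ref{eq:anderson}), this proves (\ref{eq:main}).

{\it Step 4: the case of equality.} Suppose that equality holds in (\ref{eq:main}) for some $c$. Then it holds in (\ref{eq:anderson}) and (\ref{eq:last}), and so in (\ref{eq:laplace}) for some $\lambda>0$. By (\ref{eq:fredholm}) and continuity, (\ref{eq:minor}) is an identity. The cases $k=1,2$ show that $K^2=K_0^2$ on $(0,1)^2$. As $K$ is continuous, $K_0>0$ there, and the kernels agree on the diagonal, $K=K_0$. Thus $\tilde D$ is a Brownian bridge.

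If $\mu\notin L^2[0,1]$, then $V=\infty$ almost surely and (\ref{eq:anderson}) is strict. Otherwise, expansion in the sine basis gives $V=\sum_j\{\zeta_j/(\pi j)+\mu_jZ\}^2$, with $\zeta_j$ independent standard normal variables. Given $Z\ne0$, each term is stochastically at least as large as its centred version, and strictly so if $\mu_j\ne0$. Also $P\{\sum_{i\ne j}\zeta_i^2/(\pi i)^2<y\}>0$ for every $y>0$. Hence (\ref{eq:anderson}) is strict unless $\mu=0$. In that case $rG(r)=\tilde D(r)+rZ$ is a standard Brownian motion. \qed

\begin{remark}\label{re:length}
Validity is not bought by a loss in the order of the length. Directly from the definition, $\E W_N\le4\sup_{t\le N}t\E(\hat\theta_t-\theta)^2$. When the right side is bounded, the interval has length $O_p(N^{-1/2})$.
\end{remark}

\subsection{Functionals of the empirical distribution}

We now show that Assumption~\ref{as:2} comes from the symmetry of the estimator. Fix a strictly stationary series and put $Y_t=(X_t,\dots,X_{t+m-1})'$. Let $\hat\theta_t=T_t(Y_1,\dots,Y_t)$, where $T_t$ is any measurable symmetric function. This includes every functional of the empirical distribution of the $Y_j$, and the functional may change with $t$. Write $\hat\theta_t^{-I}$ for the estimate computed without the $Y_j$, $j\in I$. Call the estimator {\it stable} if, for all $d$ and $\epsilon>0$,
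\[
\max_{I\subset\{1,\dots,t\},\,|I|\le d}P\big(a_t|\hat\theta_t^{-I}-\hat\theta_t|>\epsilon\big)\to0\qquad(t\to\infty).
\]
For a root-$N$ estimator this only asks that deleting a fixed number of observations has effect $o_p(N^{-1/2})$.

\begin{proposition}\label{pr:es}
Let Assumption~\ref{as:1} hold. Suppose either that the $Y_t$ are independent, or that $(X_t)$ is absolutely regular and the estimator is stable. Then, for $0<r<s\le 1$,
\begin{equation}\label{eq:es}
\var\{G(r)\mid G(u),\ s\le u\le1\}\ge(1-r/s)\var G(r).
\end{equation}
\end{proposition}

No mixing rate or moment condition is required. With $t=\lceil rN\rceil$ we have $G_N(r)=(a_N/a_t)G_t(1)$, and therefore
\begin{equation}\label{eq:ratio}
a_N^2/a_{\lceil rN\rceil}^2\to\var G(r).
\end{equation}
If $a_N/\sqrt N$ is nondecreasing, then $\var G(r)\ge1/r$ and (\ref{eq:es}) implies Assumption~\ref{as:2}. This proves the following.

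\begin{corollary}\label{co:main}
Under the conditions of Proposition~\ref{pr:es}, if $a_N$ is proportional to $\sqrt N$, or more generally if $a_N/\sqrt N$ is nondecreasing, then (\ref{eq:main}) holds for every $c>0$.
\end{corollary}

\subsection{The role of the uniform remainder condition}

For approximately linear estimators, (L3) is the awkward condition, because it requires simultaneous control over all subsamples. The next result determines what it contributes, in any dimension.

\begin{theorem}\label{th:vector}
Let $q\ge1$ and assume (L1) and (L2).
\begin{itemize}
\item[(a)] For every $c>0$, $\limsup_NP(Q_N>c)\le P(U_q>c)$. So the region (\ref{eq:region}) is asymptotically valid without (L3).
\item[(b)] $Q_N\to_DU_q$ if and only if (L3) holds.
\end{itemize}
\end{theorem}

\noindent Proof of Theorem~\ref{th:vector}: By linear invariance we may take $\Delta=I$. We consider the sample sizes $n=jN$, $j=1,\dots,q$, together. By (L2), $N^{-1}\sum_{t\le qN}\E\min(1,|tR_t|/\sqrt N)\to0$. Hence there are constants $\epsilon_N\to0$ such that
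\[
E_N=\{t\le qN:|tR_t|>\epsilon_N\sqrt N\}
\]
has $o_p(N)$ elements. Write $t(\hat\theta_t-\hat\theta_n)=\ell_{tn}+tR_t$, where $\ell_{tn}=S_t-(t/n)S_n-tR_n$. By (L1) and (L2), $\max_{t\le n}|\ell_{tn}|=O_p(\sqrt N)$. Define
\[
W_n^0=n^{-2}\sum_{t\le n}\ell_{tn}\ell_{tn}',\qquad
A_N=N^{-2}\sum_{t\in E_N,\,t\le N}t^2R_tR_t',\qquad
\bar A_N=\frac{A_N}{1+\tr A_N}.
\]
Condition (L3) is equivalent to $\bar A_N\to_p0$.

The indices outside $E_N$ contribute $W_n^0+o_p(1)$ to $W_n$. For $t\in E_N$ with $t\le N$, use $(a+b)(a+b)'\ge bb'/2-aa'$. Discard the remaining terms, which are positive semidefinite. We obtain
\[
W_{jN}\ge W_{jN}^0+\bar A_N/(2j^2)-o_p(1)I.
\]
Every subsequence has a further subsequence along which $\bar A_N$ and the pairs $\{\sqrt{jN}(\hat\theta_{jN}-\theta),W_{jN}^0\}$, $j\le q$, converge jointly in law to some $A\ge0$ and
\[
Z_j=\frac{B_q(j)}{\sqrt j},\qquad
V_j=\frac1{j^2}\int_0^j\Big\{B_q(s)-\frac sjB_q(j)\Big\}\Big\{B_q(s)-\frac sjB_q(j)\Big\}'ds .
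\]
Along it,
\begin{equation}\label{eq:vec}
\limsup P(Q_{jN}>c)\le P\big[Z_j'\{V_j+A/(2j^2)\}^{-1}Z_j\ge c\big]\le P(Z_j'V_j^{-1}Z_j\ge c).
\end{equation}
The last probability is $P(U_q>c)$, so $j=1$ proves (a).

The sufficiency in (b) is Shao's theorem. Conversely, let $Q_N\to_DU_q$. The two quadratic forms in (\ref{eq:vec}) are ordered and now have the same law, so they are equal almost surely. From $z'M^{-1}z=\max_u(2u'z-u'Mu)$ it follows that $AV_j^{-1}Z_j=0$ for $j=1,\dots,q$.

It remains to check that these $q$ vectors $V_j^{-1}Z_j$ are almost surely linearly independent. Condition on $B_q$ on $[0,j-1]$, which fixes the earlier vectors, and on the bridge of $B_q$ over $[j-1,j]$. Then $z=B_q(j)$ has a density. The matrix $V_j$ is polynomial in $z$, and it is nonsingular for every $z$, because no nontrivial linear combination of the bridge coordinates is affine. Thus $V_j^{-1}Z_j$ is a rational function of $z$ with nonsingular derivative at $0$, and it almost surely avoids any given proper subspace. Linear independence follows by induction. Hence $A=0$ for every subsequential limit, which is (L3). \qed

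\section{Theoretical extensions}\label{sec:ext}

Let $q=1$ again. Nonparametric estimators converge more slowly than $N^{-1/2}$, so Corollary~\ref{co:main} does not apply to them. A change of weights deals with all rates at once. Put
\[
\tilde W_N=N^{-1}\sum_{t=1}^Nt(\hat\theta_t-\hat\theta_N)^2 .
\]

\begin{theorem}\label{th:rate}
Under the conditions of Proposition~\ref{pr:es}, if $a_N$ is nondecreasing, then for every $c>0$
\[
\limsup_{N\to\infty}P\{N(\hat\theta_N-\theta)^2/\tilde W_N>c\}\le P(U_1>c).
\]
\end{theorem}

\noindent Proof of Theorem~\ref{th:rate}: Repeat Steps 1--3 above with $D(r)=r^{1/2}\{G(r)-G(1)\}$. The factor $r_i^2$ in (\ref{eq:minor}) becomes $r_i$. By (\ref{eq:ratio}), $\var G(r)\ge1$, so (\ref{eq:es}) gives the same lower bound for the determinant. \qed

\medskip
The resulting interval uses no knowledge of $a_N$. If $\E(\hat\theta_t-\theta)^2=O(t^{-2H})$ with $0<H<1$, then $\E\tilde W_N/N=O(N^{-2H})$, so its length is $O_p(N^{-H})$.

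Condition (L2) can also fail through bias. With many nuisance parameters, the bias of $\hat\theta_t$ is often close to $b_N/t$, with $b_N$ of order $\sqrt N$ or larger; see Cattaneo, Jansson and Ma (2019). An interval centred at $\hat\theta_N$ and based on the true standard error then undercovers. The interval (\ref{eq:region}) does not, because the same bias enlarges $W_N$.

\begin{theorem}\label{th:bias}
Allow the model to depend on $N$. Let $\sigma_N\ge0$ and $b_N$ be any constants with $\sigma_N+|b_N|>0$, and let the finite-dimensional distributions of processes $B_N$ converge to those of $B$. Suppose that, for each $r\in(0,1]$ and $t=\lceil rN\rceil$,
\[
t(\hat\theta_t-\theta)=\sigma_NB_N(r)+b_N+o_p(\sigma_N+|b_N|).
\]
Then (\ref{eq:main}) holds for every $c\ge11$. In particular, the interval (\ref{eq:region}) is asymptotically valid for every $\alpha\le0.17$.
\end{theorem}

\noindent Proof of Theorem~\ref{th:bias}: Passing to a subsequence, let $(\sigma_N,b_N)/(\sigma_N+|b_N|)\to(\sigma,b)$. Step 1 above applies with $G(r)=\{\sigma B(r)+b\}/r$. If $\sigma=0$, the bound (\ref{eq:fatou}) is $P(b^2\ge cb^2/3)=0$. Otherwise we rescale so that $\sigma=1$. We must then bound $P\{(Z+b)^2\ge cV_b\}$, where $Z=B(1)$ is independent of $V_b=\int_0^1\{B^0(r)+b(1-r)\}^2dr$. We may assume that $b\ne0$. The classical formula for a Brownian bridge from $b$ to $0$ (Borodin and Salminen 2002) is
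\begin{equation}\label{eq:levy}
\E e^{-\lambda^2V_b/2}=(\lambda/\sinh\lambda)^{1/2}\exp\{-b^2(\lambda\coth\lambda-1)/2\}.
\end{equation}

Since $\tanh y\le\min(y,1)$ for $y\ge0$, the function $\log\cosh y$ is at most $y^2/2$ for $|y|\le1$ and at most $|y|-1/2$ for $|y|\ge1$. Hence $\log\cosh y\le y^2/(2\kappa)+(\kappa-1)/2$ for all $y$ and all $\kappa\ge1$. Take $\tau=\min(b^2,2/5)$ and $\kappa=b^2/\tau$. For $y\ge0$,
\begin{align*}
P\{(Z+b)^2\ge y\}&=e^{-b^2/2}\,\E\{\cosh(bZ){\bf 1}(Z^2\ge y)\}\\
&\le(1-\tau)^{-1/2}\exp\Big(\frac{b^2-\tau}{2\tau}-\frac{b^2}2\Big)P\{Z^2\ge(1-\tau)y\}.
\end{align*}
Put $\lambda_0=\sqrt c/\sin\varphi\ge\sqrt{11}$ and $\lambda=\lambda_0\sqrt{1-\tau}$. By (\ref{eq:craig}) and (\ref{eq:levy}),
\[
P\{(Z+b)^2\ge cV_b\}\le\frac2\pi\int_0^{\pi/2}\Big(\frac{\lambda_0}{\sinh\lambda_0}\Big)^{1/2}e^{(J_1+J_2)/2}\,d\varphi,
\]
where
\[
J_1=(b^2-\tau)\Big(\frac1\tau-\lambda\coth\lambda\Big),\qquad
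J_2=\log\frac{\sinh\lambda_0}{\sinh\lambda}-\frac12\log(1-\tau)-\tau\lambda\coth\lambda .
\]
Without the exponential factor the right side equals $P(U_1>c)$. So it suffices to show that $J_1\le0$ and $J_2\le0$.

If $b^2\le2/5$, then $J_1=0$. Otherwise $\lambda\ge\sqrt{6.6}>1/\tau$ and $J_1\le0$. Next let $h(\tau)=(1+\tau)\sqrt{1-\tau}-1$. Concavity of $\log\sinh$ gives
\[
J_2\le-\tfrac12\log(1-\tau)-h(\tau)\lambda_0\coth\lambda .
\]
The function $\psi(\tau)=\sqrt{11}\,h(\tau)+\frac12\log(1-\tau)$ is concave, with $\psi(0)=0$ and $\psi(2/5)>0.02$. So $\psi\ge0$, and hence $h\ge0$, on $[0,2/5]$. Therefore $J_2\le-\psi(\tau)\le0$.

Finally, (\ref{eq:craig}) is convex in $y$ and $\E V_0=1/6$. Jensen's inequality gives $P(U_1>11)\ge P(Z^2>11/6)>0.17$, so $U_{1,\alpha}\ge11$ for $\alpha\le0.17$. \qed

\medskip
One may ask whether Corollary~\ref{co:main} needs joint normality, or whether a central limit theorem for $\hat\theta_N$ would do. It would not, even for independent data.

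\begin{proposition}\label{pr:joint}
For every sufficiently small $\alpha$, there are symmetric statistics $\hat\theta_t$ of independent $N(0,1)$ observations such that $\sqrt t\,\hat\theta_t\sim N(0,1)$ for all $t$ and yet, with $\theta=0$, $\limsup_NP(Q_N>U_{1,\alpha})>\alpha$.
\end{proposition}

\section{Examples}\label{sec:ex}

The following three cases lie outside (L1)--(L3). In each of them the interval (\ref{eq:region}) is used without any modification.

\subsection{Close pairs}\label{sub:pairs}

Return to the estimator (\ref{eq:pairs}), with $\hat\theta_1=0$. Limit theorems for close-pair counts at a single sample size are due to Jammalamadaka and Janson (1986) and K\"allberg, Leonenko and Seleznjev (2014). We need the joint version.

\begin{proposition}\label{pr:pairs}
Let $(X_t)$ be strictly stationary and $d$-dependent, with values in $[0,1]$. Suppose that $g$ is Lipschitz on $[0,1]$ and that each $(X_0,X_k)$, $k\ne0$, has a bounded density. Put $\sigma^2=4\sum_k\cov\{g(X_0),g(X_k)\}$. Then $\E(\hat\theta_t-\theta)^2=O(1/t)$, and Assumption~\ref{as:1} holds with $a_N^2=N/(\sigma^2+\theta)$ and
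\[
G(r)=(\sigma^2+\theta)^{-1/2}\big\{\sigma B(r)/r+\theta^{1/2}B^*(r^3)/r^2\big\},
\]
where $B^*$ is a standard Brownian motion independent of $B$.
\end{proposition}

Conditioning on the later values of both Brownian motions can only reduce the conditional variance in Assumption~\ref{as:2}. That variance is therefore at least
\[
\frac{\sigma^2(1-r/s)+\theta(1-r^3/s^3)}{r(\sigma^2+\theta)}\ge\frac1r-\frac1s .
\]
So the interval is valid and, by Remark~\ref{re:length}, has length $O_p(N^{-1/2})$. Since $\theta>0$, the process $rG(r)$ is not a Brownian motion, and $Q_N$ does not converge to $U_1$. The result includes uniform $g$, for which the linear term vanishes.

\subsection{Negative memory}

Let $\hat\theta_t$ be the sample mean. Suppose that the normalized partial sums converge in finite-dimensional distributions to a standard fractional Brownian motion $B^H$ with $0<H<1/2$. This is the case for a Gaussian fractionally integrated series with negative memory parameter, whose long-run variance is zero. Here $G(r)=B^H(r)/r$.

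Let $O_\kappa$ be a stationary Gaussian process with covariance $e^{-\kappa|t|}$, and put $\xi_\kappa(r)=O_\kappa(r)-O_\kappa(0)$. Because $|t|^{2H}$ is a multiple of $\int_0^\infty(1-e^{-\kappa|t|})\kappa^{-1-2H}d\kappa$, the covariance of $B^H$ is a positive mixture of the covariances of the $\xi_\kappa$. For $0<x\le1$ we have $\tanh(\kappa x)\ge x\tanh\kappa\ge x(1-e^{-\kappa})$. If $L$ is a linear combination of the $\xi_\kappa(u)$, $u\ge s$, then the Markov property gives
\begin{align*}
\var\{\xi_\kappa(r)-L\}&\ge\var\{O_\kappa(r)\mid O_\kappa(0),O_\kappa(s)\}
=\frac2{\coth(\kappa r)+\coth\{\kappa(s-r)\}}\\
&\ge r(1-r/s)\var\xi_\kappa(1).
\end{align*}
Integrating over $\kappa$ verifies Assumption~\ref{as:2}. So the interval is valid for every $H\in(0,1/2)$, without estimating $H$ and without subsampling.

\subsection{The squared norm of a high-dimensional mean}

Let $X_t=\mu_N+\varepsilon_t\in\R^{p_N}$, with $p_N\to\infty$. Suppose that the coordinates of $\varepsilon_t$ are independent copies of a fixed centred stationary Gaussian series with summable autocovariances and long-run variance $\omega^2>0$. Estimate $\theta=|\mu_N|^2$ by $\hat\theta_t=|\bar X_t|^2$. With $e_t=\sum_{j\le t}\varepsilon_j$,
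\[
t(\hat\theta_t-\theta)=2\mu_N'e_t+|e_t|^2/t .
\]
For $t=\lceil rN\rceil$, the last term is $p_N\omega^2\{1+o_p(1)\}$. Theorem~\ref{th:bias} therefore applies with $\sigma_N=2\omega|\mu_N|\sqrt N$ and $b_N=p_N\omega^2$. For $\alpha\le0.17$, the interval is valid for every sequence $\mu_N$, including $\mu_N=0$, and for any rate of growth of $p_N$.

\section{Conclusions}\label{sec:con}

Approximate linearity is not needed for the validity of Shao's interval. Among jointly normal recursive estimates that satisfy Assumption~\ref{as:2}, a Brownian limit is the worst case, so the existing table of critical values serves for the whole class. For approximately linear estimators of any dimension, condition (L3) decides whether the limit is pivotal, but coverage is guaranteed without it.

The results have limits. For a non-Brownian Gaussian limit the interval is conservative rather than exact, and we have not studied its finite sample behaviour. Theorems~\ref{th:main}, \ref{th:rate} and \ref{th:bias} are scalar. They give Bonferroni boxes for vector parameters, but we have not shown that the ellipsoid (\ref{eq:region}) is valid for nonlinear estimators when $q\ge2$. We also do not cover positive long memory, non-Gaussian limits, or a large bias combined with a non-Brownian limit.

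\section{Appendix}

\noindent Proof of Proposition~\ref{pr:es}: We use an inequality that goes back to Hoeffding (1948); see also Dembo, Kagan and Shepp (2001). Let $\eta_1,\dots,\eta_l$ be independent and identically distributed, and let $\eta_0$ be independent of them. Let $f$ be a square-integrable function of $\eta_0,\dots,\eta_l$ that is symmetric in $\eta_1,\dots,\eta_l$. Denote by $v_j$ the variance of a $j$th-order term in the Hoeffding decomposition of $\E(f\mid\eta_1,\dots,\eta_l)$. For $k\le l$,
\[
\var\E(f\mid\eta_1,\dots,\eta_k)=\sum_{j\ge1}\binom kjv_j\le\frac kl\sum_{j\ge1}\binom ljv_j\le\frac kl\var f .
\]
Hence every square-integrable function $f_1$ of $\eta_1,\dots,\eta_k$ satisfies
\begin{equation}\label{eq:dks}
\cov(f_1,f)^2\le(k/l)\var f_1\,\var f .
\end{equation}

Fix $r<s$ and a finite linear combination $L=\sum_ic_iG(u_i)$ with $u_i\ge s$. Choose integers $k<l$ with $k/l>r/s$, and put $b=\lfloor sN/l\rfloor$. Split $Y_1,\dots,Y_{lb}$ into $l$ consecutive blocks of length $b$, and delete the last $d$ observations of each block. Call the shortened blocks $\eta_1,\dots,\eta_l$, and let $\eta_0=(Y_{lb+1},\dots,Y_N)$.

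Let $\xi_N$ and $L_N$ be the versions of $G_N(r)$ and $\sum_ic_iG_N(u_i)$ computed without the deleted observations. By stability and (\ref{eq:ratio}), $(\xi_N,L_N)\to_D(G(r),L)$. For large $N$ we have $\lceil rN\rceil\le kb$, so $\xi_N$ is a function of $\eta_1,\dots,\eta_k$. Moreover, $L_N$ is symmetric in $\eta_1,\dots,\eta_l$.

Let $\beta(\cdot)$ be the absolute regularity coefficients of $(Y_t)$. The joint law of the blocks is within $l\beta(d+1)$ in total variation of the product of their laws (Yu 1994). Under the product law, (\ref{eq:dks}) applies to $\phi(\xi_N)$ and $\phi(L_N)$, where $\phi(x)=\max\{-M,\min(x,M)\}$. Letting $N$, $d$ and $M$ tend to infinity in this order, and then $k/l\downarrow r/s$, we obtain
\[
\cov\{G(r),L\}^2\le(r/s)\var G(r)\,\var L .
\]
So $\var\{G(r)-L\}\ge(1-r/s)\var G(r)$, and the infimum over $L$ gives (\ref{eq:es}). For independent $Y_t$ take $d=0$; stability is then not used. \qed

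\bigskip
\noindent Proof of Proposition~\ref{pr:joint}: Put $\epsilon=1/U_{1,\alpha}$. By (\ref{eq:craig}) and the equality in (\ref{eq:laplace}), $\alpha\le C\exp(-\epsilon^{-1/2}/3)$. Let $\Phi$ be the standard normal distribution function, and define $x$ by $1-\Phi(x)=\epsilon\Phi'(2)$. Then $x^2\le C\log(1/\epsilon)$. Choose integers $N_k$ with $\epsilon N_k>N_{k-1}$ and $N_k/N_{k-1}\to\infty$.

For $t=rN_k$ with $\epsilon\le r\le1$, the interval $[\sqrt r,\sqrt r+\epsilon]$ has normal probability at least $1-\Phi(x)$. So there is a map $f_t$ that preserves $N(0,1)$ and sends $(x,\infty)$ into this interval. For all other $t$, let $f_t$ be the identity. Set $\hat\theta_t=t^{-1/2}f_t(\sqrt t\,\bar X_t)$.

For $N=N_k$, represent $t\bar X_t$ as $\sqrt NB(t/N)$. Let $u(r)=\max(r,\epsilon)^{1/2}$ and $h(r)=(x+2)r/u(r)$, and let $A$ be the event that $|B-h|\le u$ on $[0,1]$. The Markov property and scaling, applied on $[0,\epsilon]$ and on the intervals $[2^j\epsilon,2^{j+1}\epsilon]$, give $P(|B|\le u\text{ on }[0,1])\ge\epsilon^C$. Also $\int_0^1(h')^2=(x+2)^2\{1+\frac14\log(1/\epsilon)\}$. By the Cameron--Martin formula, Jensen's inequality and the symmetry of the event $\{|B|\le u\}$,
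\[
P(A)\ge\exp\Big\{-\frac12\int_0^1(h')^2\Big\}\epsilon^C\ge\exp\{-C\log^2(1/\epsilon)\}.
\]
This exceeds $\alpha$ when $\alpha$ is small.

On $A$, for $r=t/N\ge\epsilon$ we have $\sqrt t\,\bar X_t>x$, and so $\sqrt N\hat\theta_t\in[1,1+\epsilon/\sqrt r]$. Hence $N\hat\theta_N^2\ge1$ and $t|\hat\theta_t-\hat\theta_N|\le\epsilon\sqrt N$ for these $t$. For $N_{k-1}<t<\epsilon N$ we have $t|\hat\theta_t-\hat\theta_N|\le(x+5)\sqrt{\epsilon N}$ on $A$. The indices $t\le N_{k-1}$ contribute to $W_N$ a term whose mean tends to zero. Thus $W_N\le\epsilon^2\{1+(x+5)^2\}+o_p(1)$ on $A$, and the first term is less than $\epsilon/2$ when $\alpha$ is small. It follows that $\liminf_kP(Q_{N_k}>1/\epsilon)\ge P(A)>\alpha$. \qed

\bigskip
\noindent Proof of Proposition~\ref{pr:pairs}: Write $C_t=(t-1)\hat\theta_t$. Each indicator in $C_t$ has mean $2\theta/t+O(t^{-2})$ if $j-i>d$, and mean $O(1/t)$ otherwise. So $\E\hat\theta_t=\theta+O(1/t)$.

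Consider a joint cumulant of $C_{t_1},\dots,C_{t_p}$, where $t_i=\lceil r_iN\rceil$. It is a sum of cumulants of indicators over $p$-tuples of index pairs. Group the indices of a tuple into clusters by linking indices at distance at most $d$. Different clusters are independent, and there are $O(N^v)$ tuples with $v$ clusters. Regard each pair as an edge between clusters. The cumulant of the indicators vanishes unless this graph is connected.

If a set of edges has a spanning forest with $f$ edges, the product of its indicators has mean $O(N^{-f})$. To see this, keep only the forest and integrate out one leaf at a time, using the boundedness of $g$. For any partition of the edges of a connected graph on $v$ vertices, the forest sizes add up to at least $v-1$. By the formula for cumulants in terms of moments, each tuple contributes $O(N^{1-v})$. Every joint cumulant of the $C_{t_i}$ is therefore $O(N)$. So the joint cumulants of the $\sqrt N\hat\theta_{t_i}$ of order $p\ge3$ tend to zero, and $\var\hat\theta_t=O(1/t)$.

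It remains to find $\cov(C_t,C_u)$ for $t=\lceil rN\rceil$ and $u=\lceil sN\rceil$, $r\le s$. There are three kinds of nonzero terms.
\begin{itemize}
\item Three clusters. One index of each pair lies in a common cluster, at lag $k$ with $|k|\le d$. For each $k$ there are $t^2u\{1+o(1)\}$ such terms, each equal to $4(tu)^{-1}[\cov\{g(X_0),g(X_k)\}+o(1)]$. Their total is $Nr\sigma^2+o(N)$.
\item Two clusters and identical pairs. The total is $\binom t2(2\theta/u)\{1+o(1)\}=N\theta r^2/s+o(N)$.
\item All other terms. With two clusters and distinct pairs there are $O(N^2)$ terms, each $O(N^{-2})$ by the bounded bivariate densities. With one cluster there are $O(N)$ terms, each $O(N^{-1})$. Their total is $O(1)$.
\end{itemize}
Hence $N\cov(\hat\theta_t,\hat\theta_u)\to\sigma^2/s+\theta r/s^2$. This is the covariance of $\sigma B(r)/r+\theta^{1/2}B^*(r^3)/r^2$, and the method of cumulants completes the proof. \qed

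\bigskip
\centerline{\bf\large References}

\rf Abadie, A. and Imbens, G. W. (2008) On the failure of the bootstrap for matching estimators. {\it Econometrica}, {\bf 76}, 1537--1557.

\rf Anderson, T. W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.}, {\bf 6}, 170--176.

\rf Bai, S., Taqqu, M. S. and Zhang, T. (2016) A unified approach to self-normalized block sampling. {\it Stochast. Process. Appl.}, {\bf 126}, 2465--2493.

\rf Berman, S. M. (1973) Local nondeterminism and local times of Gaussian processes. {\it Indiana Univ. Math. J.}, {\bf 23}, 69--94.

\rf Borodin, A. N. and Salminen, P. (2002) {\it Handbook of Brownian Motion: Facts and Formulae}, 2nd edn. Birkh\"auser, Basel.

\rf Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014) Small bandwidth asymptotics for density-weighted average derivatives. {\it Econometric Theory}, {\bf 30}, 176--200.

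\rf Cattaneo, M. D., Jansson, M. and Ma, X. (2019) Two-step estimation and inference with possibly many included covariates. {\it Rev. Econ. Stud.}, {\bf 86}, 1095--1122.

\rf Craig, J. W. (1991) A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. {\it Proc. IEEE MILCOM}, 571--575.

\rf Cremers, H. and Kadelka, D. (1986) On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. {\it Stochast. Process. Appl.}, {\bf 21}, 305--317.

\rf Dembo, A., Kagan, A. and Shepp, L. A. (2001) Remarks on the maximum correlation coefficient. {\it Bernoulli}, {\bf 7}, 343--350.

\rf Efron, B. and Stein, C. (1981) The jackknife estimate of variance. {\it Ann. Statist.}, {\bf 9}, 586--596.

\rf Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, {\bf 19}, 293--325.

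\rf Ibragimov, R. and M\"uller, U. K. (2010) $t$-statistic based correlation and heterogeneity robust inference. {\it J. Bus. Econ. Statist.}, {\bf 28}, 453--468.

\rf Jammalamadaka, S. R. and Janson, S. (1986) Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. {\it Ann. Probab.}, {\bf 14}, 1347--1358.

\rf K\"allberg, D., Leonenko, N. and Seleznjev, O. (2014) Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. {\it J. Nonparametr. Statist.}, {\bf 26}, 385--411.

\rf Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000) Simple robust testing of regression hypotheses. {\it Econometrica}, {\bf 68}, 695--714.

\rf Kim, S., Zhao, Z. and Shao, X. (2015) Nonparametric functional central limit theorem for time series regression with application to self-normalized confidence interval. {\it J. Mult. Anal.}, {\bf 133}, 277--290.

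\rf Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024) The HulC: confidence regions from convex hulls. {\it J. R. Statist. Soc.} B, {\bf 86}, 586--622.

\rf Kutta, T. and Shao, X. (2026) Anytime-valid inference for time series via self-normalization. arXiv:2611.26536.

\rf Lobato, I. N. (2001) Testing that a dependent process is uncorrelated. {\it J. Am. Statist. Assoc.}, {\bf 96}, 1066--1076.

\rf McElroy, T. and Politis, D. N. (2013) Distribution theory for the studentized mean for long, short, and negative memory time series. {\it J. Econometrics}, {\bf 177}, 60--74.

\rf Shao, X. (2010) A self-normalized approach to confidence interval construction in time series. {\it J. R. Statist. Soc.} B, {\bf 72}, 343--366. arXiv:1005.2137.

\rf Shao, X. (2015) Self-normalization for time series: a review of recent developments. {\it J. Am. Statist. Assoc.}, {\bf 110}, 1797--1817.

\rf Volgushev, S. and Shao, X. (2014) A general approach to the joint asymptotic analysis of statistics from sub-samples. {\it Electron. J. Statist.}, {\bf 8}, 390--431.

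\rf Yu, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. {\it Ann. Probab.}, {\bf 22}, 94--116.

\rf Zhang, Y. and Shao, X. (2026) Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.

\end{document}
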